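# Sharp Bounds on the Biactive Index in a Regularization SAA Scheme for Stochastic Programs with Complementarity Constraints and Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MPCC-MFCQ, the regularization sample average approximation (SAA) method for a stochastic program with complementarity constraints has C-stationary accumulation points, however the parameter $t_N$ decreases to zero. C-stationarity allows every complementarity pair to have two negative multipliers. We ask how many such pairs are unavoidable at an accumulation point of local minimizers. We assume that MPCC-MFCQ holds there and that every linear dependence among the active constraints carries noise. First, for smooth data whose derivatives have finite third moments and for $t_N=O(N^{-\kappa})$ with $\kappa>1$, the number is almost surely at most two, in every dimension. Second, for analytic data that are affine in a random vector with a bounded density and all moments, we bound the number by series tests. For $t_N=N^{-\kappa}$ its worst value is $0$, $1$, $2$ or unbounded, according as $\kappa>3$, $2<\kappa\le3$, $1<\kappa\le2$ or $\kappa\le1$. Finally, in the second class of data, limits of the whole sequence are M-stationary as soon as $t_N=o(\log\log N/N)$. A linear example shows that these thresholds are sharp.

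## 1. Introduction

We study the stochastic mathematical program with complementarity constraints (SMPCC)

$$
\begin{aligned}
\min\quad&\mathbb E[f(z,\xi)]\\
\text{s.t.}\quad&\mathbb E[g(z,\xi)]\le0,\qquad \mathbb E[h(z,\xi)]=0,\\
&0\le\mathbb E[G(z,\xi)]\perp\mathbb E[H(z,\xi)]\ge0,
\end{aligned}\tag{1}
$$

where $z\in\mathbb R^n$, $\xi$ is a random vector, and $G$ and $H$ have $m$ components each. We collect the data in one mapping $\Phi=(f,g,h,G,H)$ with values in $\mathbb R^r$. Given one independent identically distributed (iid) sequence $\xi^1,\xi^2,\dots$, we put

$$\Phi_0(z)=\mathbb E[\Phi(z,\xi)],\qquad \widehat\Phi_N(z)=\frac1N\sum_{i=1}^N\Phi(z,\xi^i).$$

For deterministic data $\Psi=(f,g,h,G,H)$ and $t>0$, the regularization of Scholtes [1] is the program

$$
\mathrm{NLP}(\Psi,t):\quad\min f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ G(z)\ge0,\ \ H(z)\ge0,\ \ G_i(z)H_i(z)\le t\ \ (i\le m).\tag{2}
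$$

The regularization SAA scheme of Li, Zhang and Xia [2] solves

$$\mathrm{NLP}(\widehat\Phi_N,t_N),\qquad N=1,2,\dots\tag{3}$$

Throughout, the schedule $t_N$ is deterministic, positive and nonincreasing, and it tends to zero.

For deterministic data satisfying MPCC-LICQ, limits of Karush–Kuhn–Tucker (KKT) points of (2) are C-stationary, and they are M-stationary if the KKT points satisfy second-order necessary conditions [1]. The gap between the two notions is measured by the *biactive index*, the number of pairs whose two multipliers are negative [3]. Lämmel and Shikhman [4] bound the C-index, which includes this number, by the Morse index of the approximating points, under MPCC-LICQ and further nondegeneracy conditions. Under the weaker MPCC-MFCQ one still has C-stationarity [5], but strict local minimizers of (2) can converge to a point of biactive index $m$ (see Section 6). M-stationarity without MPCC-LICQ can be obtained by changing the relaxation, as in [6].

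For the stochastic scheme (3), C-stationarity under MPCC-MFCQ is proved in [2, Theorem 17] for every schedule. That analysis, like those of related schemes [7, 8], treats sampling as an error that vanishes in the limit. We ask whether sampling improves the limit, and how the improvement depends on the schedule.

Our answers concern points at which the noise is nondegenerate (Definition 3). For local minimizers of (3), and under MPCC-MFCQ, they are as follows.

- For smooth data with third moments (Assumption 1) and $t_N=O(N^{-\kappa})$ with $\kappa>1$, accumulation points almost surely have biactive index at most two (Theorem 13). Discrete distributions are allowed. The number two cannot be lowered by any schedule, and $\kappa=1$ gives no bound.
- For analytic data with finite-dimensional continuous noise (Assumption 2), an explicit series excludes each value of the biactive index (Theorem 14). These tests are also necessary, in one case under a monotonicity condition on the schedule (Theorem 16).
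- Under Assumption 2, limits of the whole sequence, which are the subject of [2, Theorem 17], obey a different exact test (Theorems 15 and 16). The experiments in [2] use $t_N=500/N$. For this schedule limits are M-stationary, while accumulation points can have biactive index $m$.

The bounds extend to KKT points of any Morse index.

The proofs rest on a volume estimate. Consider the perturbations of the data for which a local minimizer has $\ell$ pairs of multipliers below a fixed negative number. They occupy no more volume, up to a constant, than a tube of radius $\sqrt{t_N}$ about a subspace of codimension $\ell$. The thresholds are then those at which an $\ell$-dimensional random walk stops returning to a small ball, and the number two comes from transience in dimension three.

That generic perturbations restore regularity is well known [9, 10], but this qualitative fact does not suffice when the perturbation and $t$ vanish together. Our volume estimate and our use of Taylor polynomials follow the ideas of Yomdin's quantitative Sard theory [11]. The series are of the type found for random walks by Chung and Erdős [12] and by Dvoretzky and Erdős [13].

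Section 2 contains the definitions and tools, and Section 3 the volume estimate. Sections 4 and 5 treat accumulation points and limits, respectively. Section 6 proves sharpness.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal J\Psi$ for the Jacobian of $\Psi$. The vector of all partial derivatives of $\Psi$ at $z$ of orders $0$, $1$ and $2$ is denoted by $[\Psi]_z$. Cubes are closed and parallel to the axes. A *dyadic* number is a power of two. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Assumption 1.** The mapping $\Phi(z,\xi)$ is measurable in $\xi$ and $C^\infty$ in $z$. For every cube $Z$ and every integer $D$, we have $\mathbb E\|\Phi(\cdot,\xi)\|_{C^D(Z)}^3<\infty$.

Assumption 1 is in force throughout. It allows differentiation under the expectation. By the uniform law of large numbers [14, Theorem 7.48], almost surely $\widehat\Phi_N\to\Phi_0$ in $C^D(Z)$ for all $D$ and $Z$. We always work on this event. Some results need the following stronger assumption, which both test problems of [2] satisfy after centering $\xi$.

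**Assumption 2.** We have $\Phi(z,\xi)=\Phi_0(z)+\sum_{i=1}^k\xi_i\Phi_i(z)$ with real analytic $\Phi_0,\dots,\Phi_k$. The vector $\xi\in\mathbb R^k$ has mean zero, a bounded density, and finite moments of all orders.

Let $\bar z$ be feasible for (1), and evaluate the components of $\Phi_0$ at $\bar z$. Put

$$I_g=\{i:g_i=0\},\quad\alpha=\{i:G_i=0<H_i\},\quad\beta=\{i:G_i=0=H_i\},\quad\gamma=\{i:G_i>0=H_i\}.$$

The *active part* of a mapping $\Psi=(f,g,h,G,H)$ is $\Psi^{\rm a}=(g_{I_g},h,G_{\alpha\cup\beta},H_{\beta\cup\gamma})$. MPCC-LICQ means that $\mathcal J\Phi_0^{\rm a}(\bar z)$ has full row rank. MPCC-MFCQ means that its rows belonging to $h,G,H$ are linearly independent, and that some vector orthogonal to them has a negative product with each row belonging to $g$.

**Definition 3.** The noise is *nondegenerate* at $\bar z$ if

$$\mathcal J\Phi_0^{\rm a}(\bar z)\,\mathcal J\Phi_0^{\rm a}(\bar z)^T+\operatorname{Cov}\Phi^{\rm a}(\bar z,\xi)\quad\text{is positive definite.}\tag{4}$$

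In other words, a nontrivial combination of the active constraints with zero mean gradient must have positive variance. This holds under MPCC-LICQ. It also holds if the deterministic active constraints have independent gradients and the values of the other active constraints have a nonsingular covariance matrix.

**Definition 4.** A *C-multiplier* at $\bar z$ is a nonzero vector $\pi=(\lambda_0,\lambda,\mu,-u,-v)\in\mathbb R^r$ such that

$$\mathcal J\Phi_0(\bar z)^T\pi=0,\quad\lambda_0\ge0,\quad\lambda\ge0,\quad\lambda_i=0\ (i\notin I_g),\quad u_\gamma=0,\quad v_\alpha=0,\quad u_iv_i\ge0\ (i\in\beta).$$

The *biactive index* $\operatorname{BI}(\bar z)$ is the minimum, over all C-multipliers, of the number of indices $i$ with $u_i<0$ and $v_i<0$.

Under MPCC-MFCQ every C-multiplier has $\lambda_0>0$. In that case $\bar z$ is C-stationary exactly when it has a C-multiplier, and M-stationary exactly when $\operatorname{BI}(\bar z)=0$.

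We regard the constraints of (2) as functions $\chi_\nu$ of the value $s=\Psi(z)$. With $x_i=s_{G_i}$ and $y_i=s_{H_i}$, they read

$$s_{g_i}\le0,\qquad s_{h_i}=0,\qquad-x_i\le0,\qquad-y_i\le0,\qquad x_iy_i-t\le0.$$

Let $z$ be feasible with active set $A$, and put $J=\mathcal J\Psi(z)$. Since $t>0$, the vectors $\nabla\chi_\nu(s)$, $\nu\in A$, and the coordinate vector $e_f$ are linearly independent. A *KKT vector* at $z$ is a vector

$$\pi=\lambda_0e_f+\sum_{\nu\in A}\omega_\nu\nabla\chi_\nu(s)\qquad\text{with}\qquad J^T\pi=0,\quad\|\pi\|=1,\tag{5}$$

where $\lambda_0>0$ and $\omega_\nu\ge0$ for the inequalities. Write $\pi=(\lambda_0,\lambda,\mu,-u,-v)$, and let $\delta_i$ be the multiplier of the $i$th product constraint, taken to be zero if that constraint is inactive. Then

$$u_i=-\delta_iy_i<0,\quad v_i=-\delta_ix_i<0\quad\text{if }\delta_i>0,\qquad\qquad u_i,v_i\ge0\quad\text{if }\delta_i=0.\tag{6}$$

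Put

$$V=\{\tau:\nabla\chi_\nu(s)^T\tau=0,\ \nu\in A\},\qquad\Gamma=\nabla^2(\pi^T\Psi)(z),\qquad\Delta=\sum_{\nu\in A}\omega_\nu\nabla^2\chi_\nu.$$

The Hessian of the Lagrangian on the tangent space of the active constraints is the form

$$Q(d)=d^T\Gamma d+(Jd)^T\Delta(Jd),\qquad Jd\in V.\tag{7}$$

The *index* of $\pi$ is the largest dimension of a subspace on which $Q$ is negative definite. Index zero is the weak second-order necessary condition.

**Definition 5.** A point $z_N$ is *$j$-admissible* at sample size $N$ if it has a KKT vector $\pi_N$ of index at most $j$ for $\mathrm{NLP}(\Psi,t_N)$, for some $C^2$ mapping $\Psi$ with $\|[\Psi-\widehat\Phi_N]_{z_N}\|\le\sqrt{t_N}$. A *$j$-cluster point* is a limit of $j$-admissible points along an infinite set of sample sizes. It is a *$j$-limit* if this set contains all large $N$.

Exact KKT points of (3) correspond to $\Psi=\widehat\Phi_N$. The tolerance also lets us include local minimizers at which LICQ fails.

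**Lemma 6.** *(i) If admissible points $z_N$ and their KKT vectors $\pi_N$ converge to $\bar z$ and $\pi$ along a subsequence, then $\bar z$ is feasible for (1) and $\pi$ is a C-multiplier at $\bar z$.*

*(ii) An accumulation point of local minimizers of (3) at which MPCC-MFCQ holds is a $0$-cluster point. If the whole sequence converges to it, it is a $0$-limit.*

*Proof.* (i) The values and Jacobians of the data at $z_N$ tend to those of $\Phi_0$ at $\bar z$. This gives feasibility, the equation for $\pi$, and the conditions on $\lambda_0$ and $\lambda$. By (6), $u_iv_i\ge0$. For $i\in\gamma$ and large $N$, either $u_i=0$ or $|u_i|=|v_i|y_i/x_i$, and $y_i/x_i\to0$. The case $i\in\alpha$ is symmetric.

(ii) The ordinary MFCQ holds for (3) at $z_N$ for all large $N$ in the subsequence. Otherwise there would be vectors (5) with $\lambda_0=0$, and the proof of (i) would give a C-multiplier with $\lambda_0=0$.

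Fix such an $N$. Add a small positive multiple of $\|z-z_N\|^2$ to the objective and call the resulting data $\Psi$, so that $z_N$ is a strict local minimizer. By stability under MFCQ [15], $\mathrm{NLP}(\Psi+a,t_N)$ has feasible points tending to $z_N$ as the constant vector $a$ tends to zero. Its minimizers over a small closed ball about $z_N$ therefore tend to $z_N$, and so they are local minimizers.

By Sard's theorem, for almost every $a$ the mapping $\Psi+a$ is transversal to each of the finitely many manifolds of feasible values $s$ with a given active set. Then LICQ holds, and local minimizers have KKT vectors of index zero. Taking both perturbations small gives a $0$-admissible point within $1/N$ of $z_N$. ∎

"Definable" will mean definable in $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the graphs of analytic functions restricted to cubes, and it is closed under first-order formulas. We use three standard facts [16].

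- A definable family of nonempty sets has a definable selection.
- A definable mapping is $C^1$ on an open definable subset of its domain whose complement in the domain is Lebesgue null.
- The sets of a definable family have a uniformly bounded number of connected components.

We also use the local limit theorem [17, Theorem 19.2]. If the iid steps of a random walk $S_N$ in $\mathbb R^k$ have mean zero, a bounded density and a finite third moment, then the density $p_N$ of $S_N/\sqrt N$ satisfies

$$\sup_x|p_N(x)-\varphi(x)|\le CN^{-1/2},\tag{8}$$

where $\varphi$ is the centered Gaussian density with the covariance of one step. For walks without a density we use a coupling.

**Lemma 7.** *Let the iid steps of a walk $S_N$ in $\mathbb R^k$ have mean zero and third absolute moment at most $K$. For each integer $M\ge2$ the walk can be coupled with a Gaussian walk $S_N'$ of the same mean and covariance so that*

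$$\operatorname{Prob}\Big\{\max_{N\le2M}\|S_N-S_N'\|>M^{0.49}\Big\}\le CM^{-0.01},\qquad C=C(k,K).$$

*Proof.* Yurinskii's theorem [18, Chapter 10, Theorem 10] couples a sum of at most $L$ steps with its Gaussian counterpart so that they differ by more than a prescribed $x$ with probability at most $Cb(1+|\log b|)$, where $b=L/x^3$.

Split the $2M$ steps into $O(M^{1/8})$ groups of length at most $M^{7/8}$. Couple the group sums independently with $x=cM^{0.365}$, and draw the individual steps conditionally on these sums. For small $c$, the walks differ by at most $M^{0.49}/3$ at the ends of all groups, except with probability $O(M^{-0.095}\log M)$. By Doob's inequality with third moments, the probability that either walk moves by more than $M^{0.49}/3$ inside some group is $O(M^{1/8}M^{21/16}M^{-1.47})=O(M^{-0.03})$. ∎

## 3. Volume of the Set of Bad Data

Fix integers $j\ge0$ and $\ell\ge1$, a number $\varepsilon\in(0,1)$, and a feasible point $\bar z$ with its index sets. Constants may depend on these choices.

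**Definition 8.** A point $z$ is *bad* for $(\Psi,t)$ if it has a KKT vector of index at most $j$ with $u_i,v_i\le-\varepsilon$ for at least $j+\ell$ indices $i$.

This is a semialgebraic condition on $([\Psi]_z,t)$.

**Definition 9.** A *model* consists of a cube $Z$ in the unit ball about $\bar z$ and a smooth mapping $\phi(z,\theta)=\phi_0(z)+\sum_{i=1}^k\theta_i\phi_i(z)$ into $\mathbb R^r$. A definable family of models is *regular* if there is $K\ge1$ such that, with $\Theta=\{\|\theta\|<1/K\}$, every member satisfies the following on $Z\times\Theta$:

- (R1) $\|[\phi_i]_z\|\le K$ for $i=0,\dots,k$.
- (R2) The Jacobian of $\phi^{\rm a}$ with respect to $(z,\theta)$ has a right inverse of norm at most $K$.
- (R3) The components $-g_i$ $(i\notin I_g)$, $H_i$ $(i\in\alpha)$ and $G_i$ $(i\in\gamma)$ of $\phi$ are at least $1/K$.

For a model and $0<t\le T$, let $\mathcal B_t^T$ be the set of $\theta\in\Theta$ for which some $z\in Z$ is bad for some $(\Psi,t)$ with $\|[\Psi-\phi(\cdot,\theta)]_z\|\le\sqrt T$. Put $\mathcal B_*^T=\bigcup_{0<t\le T}\mathcal B_t^T$.

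**Proposition 10.** *For a regular family there are $C,T_0>0$ such that, for every member, all $0<t\le T\le T_0$ and every cube $U\subset\mathbb R^k$ of side $R$,*

$$\operatorname{vol}(\mathcal B_t^T\cap U)\le CR^k\Big(\frac{\sqrt T}R\Big)^{\ell},\qquad\operatorname{vol}(\mathcal B_*^T\cap U)\le CR^k\Big(\frac{\sqrt T}R\Big)^{\ell-1}.\tag{9}$$

*Proof.* We treat the two sets together, with $\ell'=\ell$ for the first and $\ell'=\ell-1$ for the second. We may assume $\ell'\ge1$. We show that a bad point and its multipliers move at speed at least $c/\sqrt T$ in $\ell'$ directions of $\theta$, which a bounded definable mapping can do only on a small set.

*Step 1: a selection.* Only $[\Psi]_z$ matters, so we may take $\Psi=\phi(\cdot,\theta)+\sqrt TP$, where $P$ is a quadratic polynomial mapping with coefficients bounded by $C$. For each $\theta$ in the set under consideration, choose the following witnesses:

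- $t$ (constant in the first case), $z$ and $P$;
- the active set $A$, the multipliers $\omega_\nu$ and the vector $\pi$;
- a set $I$ of exactly $j+\ell$ indices with $u_i,v_i\le-\varepsilon$.

Make this choice definably in $\theta$ and all the parameters. After removing a null set, we have an open set on which the choice is $C^1$ and $A$ and $I$ are locally constant. The mapping $\sigma(\theta)=(z,\pi,P)$ takes values in a fixed bounded set.

*Step 2: differentiating the KKT system.* Fix $\theta$ in this open set. A dot denotes the derivative in a direction $\dot\theta$, so dotted quantities are linear in $\dot\theta$. Let $\phi_\theta$ be the Jacobian of $\phi$ in $\theta$. If $\dot t=0$, differentiating the active constraints gives

$$\dot s=J\dot z+\phi_\theta\dot\theta+\sqrt T\dot P(z)\in V.\tag{10}$$

Differentiating (5) gives

$$\dot\pi=\dot\lambda_0e_f+\sum_{\nu\in A}\dot\omega_\nu\nabla\chi_\nu(s)+\Delta\dot s,\qquad\Gamma\dot z+J^T\dot\pi+b=0,\tag{11}$$

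where $b=\nabla_z\big(\pi^T(\phi_\theta\dot\theta+\sqrt T\dot P)\big)$. By (R1), $\|b\|\le C(\|\dot\theta\|+\sqrt T\|\dot\sigma\|)$.

For $\tau\in V$, the first equation gives $\tau^T\dot\pi=\dot\lambda_0\tau_f+\tau^T\Delta\dot s$. If $Jd\in V$, then $\lambda_0(Jd)_f=\pi^TJd=0$, so $(Jd)_f=0$. Consequently

$$|\tau^T\Delta\dot s|\le2\|\tau\|\|\dot\sigma\|\quad(\tau\in V),\qquad\quad d^T\Gamma\dot z+(Jd)^T\Delta\dot s=-d^Tb\quad(Jd\in V).\tag{12}$$

*Step 3: test directions.* For $i\in I$, (6) gives $x_i/y_i=v_i/u_i\in[\varepsilon,1/\varepsilon]$ and $\delta_i^2t=u_iv_i$. Since $x_iy_i=t$, we obtain

$$x_i^2+y_i^2\le2t/\varepsilon,\qquad\delta_i\ge\varepsilon/\sqrt T\qquad(i\in I).\tag{13}$$

For small $T_0$, (R3) now implies $I\subset\beta$.

Let $\Pi$ send $\tau\in\mathbb R^r$ to its active part, with two changes. For $i\in\alpha$ the entry $\tau_{G_i}$ is replaced by $\tau_{G_i}+(x_i/y_i)\tau_{H_i}$. For $i\in\gamma$ the entry $\tau_{H_i}$ is replaced by $\tau_{H_i}+(y_i/x_i)\tau_{G_i}$. These ratios are $O(T)$, by (R3) and feasibility. Hence, by (R2), the matrix $\Pi[J\ \ \phi_\theta]$ has a right inverse $\Lambda$ of norm at most $2K$ when $T_0$ is small.

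For $i\in I$, take the vector that has entries $(x_i,-y_i)$ in the places $(G_i,H_i)$ and zeros in the other active places. Let $Y$ be the span of these $j+\ell$ vectors.

We claim that $\Pi\tau\in Y$ implies $\tau\in V$. For $i\in I$ only the product constraint is active, and $(x_i,-y_i)$ is tangent to it. For $i\in\alpha$ the only possible active constraint is $x_i=0$ or $x_iy_i=t$, and in either case its linearization is a multiple of the modified entry of $\Pi\tau$, which is zero. The case $i\in\gamma$ is symmetric. All other active constraints involve only entries of $\tau$ that vanish.

Let $E$ be the linear space of all $(\eta,\zeta,\dot\theta)\in Y\times\mathbb R^n\times\mathbb R^k$ with

$$(\zeta,\dot\theta)=\Lambda\big(\eta-\sqrt T\,\Pi\dot P(z)\big),\qquad\dot t=0.\tag{14}$$

The first condition consists of $n+k$ equations, and the second is vacuous when $t$ is constant. Thus $\dim E\ge j+\ell'$. On $E$ define

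$$\tau=J\zeta+\phi_\theta\dot\theta+\sqrt T\dot P(z),\qquad d=\dot z-\zeta.$$

Then $\Pi\tau=\eta$, so $\tau\in V$, and (10) gives $Jd=\dot s-\tau\in V$. By (12),

$$Q(d)=d^T\Gamma(\dot z-\zeta)+(Jd)^T\Delta(\dot s-\tau)=\tau^T\Delta\tau-\tau^T\Delta\dot s-d^T(b+\Gamma\zeta).\tag{15}$$

*Step 4: the speed estimate.* Whenever $\delta_i>0$, we have $(\tau_{G_i},\tau_{H_i})=\vartheta_i(x_i,-y_i)$ for some $\vartheta_i$, because $\tau\in V$. By (13),

$$-\tau^T\Delta\tau=2t\sum_{\delta_i>0}\delta_i\vartheta_i^2\ge\frac{\varepsilon^2}{\sqrt T}\|\eta\|^2.$$

Since the index is at most $j$, the space $E$ has a subspace $E'$ of dimension $\ell'$ on which $Q(d)\ge0$. Put $a=\|\eta\|+\sqrt T\|\dot\sigma\|$. By (14), the norms of $\zeta,\dot\theta,\tau$ and $b$ are at most $Ca$, and $\|d\|\le\|\dot\sigma\|+Ca$. On $E'$, (12) and (15) therefore give

$$\|\eta\|^2\le C\sqrt T\,a\,(\|\dot\sigma\|+a).$$

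Since also $T\|\dot\sigma\|^2\le\sqrt T\,a\|\dot\sigma\|$, we get $a^2\le C\sqrt T\,a(\|\dot\sigma\|+a)$. For small $T_0$ it follows that

$$\|\eta\|+\|\zeta\|+\|\dot\theta\|\le Ca\le C\sqrt T\,\|\dot\sigma\|\qquad\text{on }E'.\tag{16}$$

If $\dot\theta=0$, then $\dot\sigma=0$, and (16) forces $\eta=0$ and $\zeta=0$. So $E'$ projects onto an $\ell'$-dimensional space of directions $\dot\theta$. By (16), $\mathcal J\sigma(\theta)$ has $\ell'$ singular values that are at least $c/\sqrt T$.

*Step 5: the volume.* By the Cauchy–Binet formula, some $\ell'\times\ell'$ minor of $\mathcal J\sigma(\theta)$ exceeds $cT^{-\ell'/2}$ in absolute value. Consider the open set on which a given minor does so, and fix the other $k-\ell'$ coordinates of $\theta$.

On this slice the $\ell'$ selected components of $\sigma$ form a local diffeomorphism into a fixed bounded set. Its fibers are discrete and belong to a definable family, so they have at most $C$ points. By the area formula the slice has volume at most $CT^{\ell'/2}$. Integrating over the remaining coordinates in $U$ and summing over the minors proves (9). ∎

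## 4. Almost Sure Bounds for Accumulation Points

We first estimate the probability that a sample mean visits the bad set. That set moves with $t_N$, and the second bound in (9) controls its motion.

**Lemma 11.** *Let the iid steps of a walk $S_N$ in $\mathbb R^k$ have mean zero, a bounded density and all moments, and put $\theta_N=S_N/N$. For a regular family there are $C$ and $M_0$ such that the following hold for every member, every integer $M\ge M_0$ and $t_M\le T\le1/M$.*

*(a) $\operatorname{Prob}\{\theta_M\in\mathcal B_{t_M}^T\}\le C(MT)^{\ell/2}$.*

*(b) If $\ell\ge3$ and $T\ge M^{-3/2}$, then*

$$\operatorname{Prob}\{\theta_N\in\mathcal B_{t_N}^T\text{ for some }N\in[M,2M)\}\le C(MT)^{(\ell-2)/2}.$$

*Proof.* Put $\rho=\sqrt{MT}\le1$. By (8), the density of $S_N$ is at most $CN^{-k/2}$. Split $S_N$ into two independent sums of nearly equal length. If $S_N=x$, one of them has norm at least $\|x\|/2$. Apply Markov's inequality of order $k+1$ to that sum and the density bound to the other. This bounds the density of $S_N$ by $CN^{-k/2}(1+\|x\|/\sqrt N)^{-k-1}$. For $M\le N\le3M$, the law of $\theta_N$ is thus at most $C\mathfrak m$, where

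$$d\mathfrak m=M^{k/2}(1+\sqrt M\|\theta\|)^{-k-1}d\theta.$$

Tiling $\mathbb R^k$ by cubes of side $M^{-1/2}$ and using (9), we obtain, for $t\le T'\le T_0$,

$$\mathfrak m(\mathcal B_t^{T'})\le C(MT')^{\ell/2},\qquad\mathfrak m(\mathcal B_*^{T'})\le C(MT')^{(\ell-1)/2}.\tag{17}$$

This proves (a).

For (b), put $L=\lceil M\rho^2\rceil\le2M\rho^2$ and $n_i=M+iL$ for $0\le i\le\lceil M/L\rceil$. There are at most $2\rho^{-2}$ intervals $[n_{i-1},n_i)$. They cover $[M,2M)$ and lie in $[M,3M]$. By Doob's inequality,

$$\operatorname{Prob}\Big\{\max_{N\le3M}\|S_N\|>\sqrt M/\rho\Big\}\le C\rho^\ell.$$

It remains to bound $\sum_i\operatorname{Prob}(\mathcal E_i)$, where $\mathcal E_i$ is the event that $\theta_N\in\mathcal B_{t_N}^T$ and $\|S_N\|\le\sqrt M/\rho$ for some $N\in[n_{i-1},n_i)$.

Condition on the walk up to the first such $N$. By Chebyshev's inequality, $\|S_{n_i}-S_N\|\le C\sqrt L$ with conditional probability at least $1/2$. In that case

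$$\|\theta_{n_i}-\theta_N\|\le\frac{C\sqrt L}M+\frac{L\|S_N\|}{M^2}\le C\sqrt T.$$

Moreover $\|\theta_N\|\le1/(M\sqrt T)\le M^{-1/4}$, so $\theta_{n_i}\in\Theta$ for large $M$. By (R1), $\theta_{n_i}\in\mathcal B_{t_N}^{T'}$ with $T'=CT$. Hence

$$\operatorname{Prob}(\mathcal E_i)\le2\operatorname{Prob}\{\theta_{n_i}\in D_i\}\le C\mathfrak m(D_i),\qquad D_i=\bigcup\{\mathcal B_t^{T'}:t_{n_i}\le t\le t_{n_{i-1}}\}.$$

For fixed $\theta$, the definable set $\{t\le T':\theta\in\mathcal B_t^{T'}\}$ has at most $C$ connected components. Suppose that $\theta\in D_i\setminus\mathcal B_{t_{n_i}}^{T'}$. Then there is a component such that $t_{n_i}$ lies below all of its points and $t_{n_{i-1}}$ does not. Since the schedule is nonincreasing, each component accounts for at most one $i$. Therefore

$$\sum_i\mathbf 1_{D_i}\le\sum_i\mathbf 1_{\mathcal B_{t_{n_i}}^{T'}}+C\,\mathbf 1_{\mathcal B_*^{T'}}.$$

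Integrating against $\mathfrak m$ and using (17) gives $\sum_i\operatorname{Prob}(\mathcal E_i)\le C\rho^{-2}\rho^\ell+C\rho^{\ell-1}\le C\rho^{\ell-2}$. ∎

We call a sample size $N$ *bad on a cube $Z$* if some $z\in Z$ is bad for some $(\Psi,t_N)$ with $\|[\Psi-\widehat\Phi_N]_z\|\le\sqrt{t_N}$.

**Lemma 12.** *Fix $\ell$. Suppose that each feasible point with nondegenerate noise is the center of a cube on which, for every $j$ and $\varepsilon$, almost surely only finitely many $N$ are bad. Then almost surely, for all $j$, every $j$-cluster point with nondegenerate noise has biactive index at most $j+\ell-1$. For $j$-limits it suffices that, on each such cube and for every $j$ and $\varepsilon$, almost surely infinitely many $N$ are not bad.*

*Proof.* The interiors of countably many of the cubes cover all feasible points with nondegenerate noise. Almost surely the hypothesis holds for all these cubes, all $j$ and all rational $\varepsilon$ at once.

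Let $j$-admissible points $z_N$ converge to an interior point of one of these cubes. In either case of the lemma we can choose sample sizes $N_2<N_3<\cdots$ in this sequence such that $N_i$ is not bad for $\varepsilon=1/i$. By Lemma 6, any accumulation point of $\pi_{N_i}$ is a C-multiplier. If it had $j+\ell$ negative pairs, then $N_i$ would be bad for $\varepsilon=1/i$ for some large $i$. ∎

We now prove the bound that holds in every dimension and needs no density.

**Theorem 13.** *Suppose that Assumption 1 holds and that $t_N=O(N^{-\kappa})$ for some $\kappa>1$. Then almost surely, for all $j$, every $j$-cluster point $\bar z$ with nondegenerate noise satisfies*

$$\operatorname{BI}(\bar z)\le j+2.$$

*In particular, almost surely every accumulation point of local minimizers of (3) at which MPCC-MFCQ and (4) hold has biactive index at most two.*

*Proof.* We may assume $\kappa\le1.02$. We verify the hypothesis of Lemma 12 with $\ell=3$. Let the noise be nondegenerate at $\bar z$. Choose a small cube $Z$ about $\bar z$ on which the matrix in (4), formed with the index sets of $\bar z$, is uniformly positive definite, and on which the components of $\Phi_0$ listed in (R3) are uniformly positive.

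*Step 1: reduction to polynomials.* Put $a=(\kappa-1)/(4n)$ and choose $D$ with $a(D-1)\ge1$. For dyadic $M$, divide $Z$ into $\lceil M^a\rceil^n$ equal cubes. Let $Z'$ be one of them, with center $z_0$, and let $\mathcal T$ denote Taylor expansion of degree $D$ at $z_0$. The norms $\|\widehat\Phi_N\|_{C^{D+1}(Z)}$ are almost surely bounded. Hence almost surely

$$\|[\widehat\Phi_N-\mathcal T\widehat\Phi_N]_z\|=O(M^{-1}),$$

uniformly in $N$, $Z'$ and $z\in Z'$.

So there is a deterministic $C_1$ such that, almost surely for large $M$, a bad $N\in[M,2M)$ implies the following event $\mathcal F(M,Z')$ for some $Z'$: for some $N\in[M,2M)$, a point $z\in Z'$ is bad for some $(\Psi,t_N)$ with

$$\|[\Psi-\mathcal T\widehat\Phi_N]_z\|\le C_1M^{-\kappa/2}.$$

*Step 2: a regular model.* Identify polynomial mappings of degree at most $D$ in $z-z_0$ with their coefficient vectors in $\mathbb R^k$. Then $N\mathcal T(\widehat\Phi_N-\Phi_0)$ is a centered random walk. The third moments of its steps are bounded uniformly in $z_0\in Z$. Let $\Omega$ be the covariance of one step, and consider on $Z'$ the model

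$$\phi(\cdot,\theta)=\mathcal T\Phi_0+\Omega^{1/2}\theta.$$

At $(z_0,0)$, the Jacobian of $\phi^{\rm a}$ times its transpose is exactly the matrix in (4) evaluated at $z_0$. The coefficients of the model are uniformly bounded, and the diameter of $Z'$ tends to zero. Thus (R1)–(R3) hold with one constant $K$ for all large $M$ and all $Z'$. The polynomial models of degree at most $D$ that satisfy (R1)–(R3) with this $K$ form a semialgebraic family, which is regular.

*Step 3: Gaussian comparison.* The event $\mathcal F(M,Z')$ depends only on the walk of coefficients. By Lemma 7, this walk can be coupled with $\Omega^{1/2}S_N$, where $S_N$ is a standard Gaussian walk. Put $\theta_N=S_N/N$. Except with probability $O(M^{-0.01})$, we then have

$$\|[\mathcal T\widehat\Phi_N-\phi(\cdot,\theta_N)]_z\|\le CM^{-0.51}\le CM^{-\kappa/2}\qquad(z\in Z',\ M\le N<2M).$$

By Kolmogorov's inequality, these $\theta_N$ all lie in $\Theta$, except with probability $O(1/M)$.

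Outside these two exceptional events, $\mathcal F(M,Z')$ implies $\theta_N\in\mathcal B_{t_N}^T$ for some $N\in[M,2M)$, where $T=CM^{-\kappa}\ge t_M$. Lemma 11(b) with $\ell=3$ gives

$$\operatorname{Prob}\mathcal F(M,Z')\le CM^{-(\kappa-1)/2}.$$

The sum over all $Z'$ is $O(M^{-(\kappa-1)/4})$, which is summable over dyadic $M$. The Borel–Cantelli lemma and Lemma 12 prove the first assertion. The second follows from Lemma 6(ii). ∎

For data satisfying Assumption 2 we can say more. Define

$$\Sigma_\ell=\sum_N(Nt_N)^{\ell/2}\quad(\ell=1,2),\qquad\qquad\Sigma_\ell=\sum_N\frac{(Nt_N)^{(\ell-2)/2}}N\quad(\ell\ge3).\tag{18}$$

**Theorem 14.** *Suppose that Assumption 2 holds and that $\Sigma_\ell<\infty$. Then almost surely, for all $j$, every $j$-cluster point $\bar z$ with nondegenerate noise satisfies*

$$\operatorname{BI}(\bar z)\le j+\ell-1.$$

*In particular, if $\sum_N\sqrt{Nt_N}<\infty$, then almost surely every accumulation point of local minimizers of (3) at which MPCC-MFCQ and (4) hold is M-stationary.*

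*Proof.* Here $\widehat\Phi_N=\Phi(\cdot,\theta_N)$, where $\theta_N$ is the sample mean of $\xi$. Condition (4) implies that the Jacobian of $\Phi^{\rm a}$ in $(z,\theta)$ has full row rank at $(\bar z,0)$. On a small cube $Z$ about $\bar z$, the single model $\phi=\Phi$ is therefore a regular family. Almost surely $\theta_N\in\Theta$ for large $N$, and then

$$N\text{ is bad on }Z\quad\Longrightarrow\quad\theta_N\in\mathcal B_{t_N}^T\ \text{ for every }T\ge t_N.\tag{19}$$

For $\ell\le2$, Lemma 11(a) with $M=N$ and $T=t_N$ gives summable probabilities.

For $\ell\ge3$, the terms of $\Sigma_\ell$ with $M/2\le N<M$ add up to at least $c(Mt_M)^{(\ell-2)/2}$. These quantities are therefore summable over dyadic $M$. Lemma 11(b) with $T=\max\{t_M,M^{-3/2}\}$ again gives summable probabilities.

In both cases the Borel–Cantelli lemma and Lemmas 12 and 6(ii) finish the proof. ∎

## 5. Almost Sure Bound for Limits

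When the whole sequence converges, we only need infinitely many sample sizes that are not bad. This leads to a much weaker condition on the schedule.

**Theorem 15.** *Suppose that Assumption 2 holds and that*

$$\sum_N\frac{\exp(-cNt_N)}N=\infty\qquad\text{for every }c>0,\tag{20}$$

*as is the case when $t_N=o(\log\log N/N)$. Then almost surely, for all $j$, every $j$-limit $\bar z$ with nondegenerate noise satisfies $\operatorname{BI}(\bar z)\le j$. In particular, almost surely every limit of local minimizers of (3) at which MPCC-MFCQ and (4) hold is M-stationary.*

*Proof.* Use the model from the proof of Theorem 14, with $\ell=1$ and $S_N=N\theta_N$. Let $M$ be large and dyadic, and put $T=\max\{t_M,1/M\}$. Condition on the first $M/2$ samples, and let $U$ be the cube of side $R=C_2\sqrt T$ centered at $S_{M/2}/M$. By (9), for a large enough constant $C_2\ge1$, at least half of the volume of $U$ lies outside $\mathcal B_{t_M}^T$.

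By (8), the conditional density of $\theta_M$ on $U$ is at least

$$M^{k/2}\big(c\exp(-CMT)-CM^{-1/2}\big).$$

Since $R\sqrt M\ge1$ and $MT\le Mt_M+1$, we obtain

$$\operatorname{Prob}\{\theta_M\notin\mathcal B_{t_M}^T\mid\xi^1,\dots,\xi^{M/2}\}\ge c\exp(-C_3Mt_M)-CM^{-1/2}.$$

By monotonicity of the schedule,

$$\exp(-C_3Mt_M)\ge\sum_{M/2\le N<M}\frac{\exp(-2C_3Nt_N)}N.$$

So (20) shows that the conditional probabilities have an infinite sum over dyadic $M$. By Lévy's conditional Borel–Cantelli lemma and (19), almost surely infinitely many sample sizes are not bad. Lemmas 12 and 6(ii) give the result. ∎

## 6. An Example and Sharpness

For $z=(x,y,w)\in\mathbb R^{3m}$ and a centered random vector $\xi\in\mathbb R^m$, consider

$$
\begin{aligned}
\min\quad&\sum_{i=1}^m(w_i-3x_i-3y_i)\\
\text{s.t.}\quad&\mathbb E[\pm(x_i-y_i-\xi_i)-w_i]\le0,\quad x_i\le1,\quad y_i\le1\quad(i\le m),\\
&0\le x\perp y\ge0.
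\end{aligned}\tag{21}
$$

MPCC-MFCQ holds at the origin, as one sees by increasing every $w_i$. Let $\lambda_i^\pm$ be the coefficients of the two random constraints in a combination of the active constraints. A zero gradient forces $\lambda_i^++\lambda_i^-=0$. If $\operatorname{Cov}\xi$ is nonsingular, zero variance forces $\lambda_i^+=\lambda_i^-$. The combination is then trivial, so (4) holds.

Every C-multiplier at the origin, scaled to $\lambda_0=1$, satisfies

$$\lambda_i^++\lambda_i^-=1,\qquad u_i=-3+(\lambda_i^+-\lambda_i^-),\qquad v_i=-3-(\lambda_i^+-\lambda_i^-).$$

Thus $u_i,v_i\le-2$, and $\operatorname{BI}(0)=m$.

Let $\theta=S_N/N$ be the sample mean and put $t=t_N$. Suppose that $t$ is small and that

$$\|S_N\|_\infty<N\sqrt{t_N/2}.\tag{22}$$

Define $z_N$ by $x_i-y_i=\theta_i$, $x_iy_i=t$, $x_i,y_i>0$ and $w_i=0$. It is a KKT point of (3) with

$$\delta_i=\frac6{x_i+y_i},\qquad\lambda_i^\pm=\frac12\Big(1\pm\frac{3\theta_i}{\sqrt{\theta_i^2+4t}}\Big).$$

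By (22), these $3m$ multipliers are positive. The $3m$ active gradients are linearly independent. Hence $z_N$ is a strict local minimizer of index zero, and $\|z_N\|=O(\sqrt{t_N})$.

Without noise, (22) always holds, so strict local minimizers converge to a point of biactive index $m$ for every schedule. The bounds of Sections 4 and 5 are therefore due to sampling, and (4) cannot be omitted.

**Theorem 16.** *For problem (21) the following hold.*

*(i) Let $m=2$ and let $\xi$ be uniform on $\{-1,1\}^2$. For every schedule, the origin is almost surely an accumulation point of strict local minimizers of (3).*

*(ii) Let $m=\ell$ and let $\xi$ be standard Gaussian. Suppose that $\Sigma_\ell=\infty$. If $\ell=2$, suppose also that $N^2t_N$ is eventually monotone. Then the same conclusion holds.*

*(iii) Suppose that (20) fails. Let $m$ be arbitrary and let $\xi$ be centered Gaussian with covariance $\varsigma^2I$, where $\varsigma>0$ is small enough. Then the origin is almost surely the limit of a whole sequence of strict local minimizers of (3).*

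*Proof.* (i) After a linear change of coordinates, $S_N$ is the simple random walk in the plane. By Pólya's theorem it returns to zero infinitely often, and (22) holds at these times.

(ii) For dyadic $M\ge4$, let $b_M$ be $M^{-1/2}$, $(\log M)^{-1/2}$ or $M^{1/2}$, according as $\ell=1$, $\ell=2$ or $\ell\ge3$. Put

$$r_M=\min\{\tfrac12M\sqrt{t_{2M}},\,b_M\},\qquad L_M=\lceil r_M^2\rceil,\qquad W_M=\frac M{L_M}\Big(\frac{r_M}{\sqrt M}\Big)^\ell.$$

Let $X_M$ count the $N\in[M,2M)$ with $N\equiv M\pmod{L_M}$ and $\|S_N\|\le r_M$. Each such $N$ satisfies (22). Since $r_M\le\sqrt M$, we have $cW_M\le\mathbb EX_M\le CW_M$.

We claim that $\sum_MW_M=\infty$. In each case, bound the terms of $\Sigma_\ell$ with $2M\le N<4M$ by using $t_N\le t_{2M}$.

- For $\ell=1$ we have $W_M=\min\{\frac12M^{3/2}\sqrt{t_{2M}},1\}$, and the claim follows.
- For $\ell\ge3$ the series $\sum_M(r_M/\sqrt M)^{\ell-2}$ diverges. Its terms with $r_M<1$ have a finite sum, and each other term is at most $2W_M$.
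- For $\ell=2$ we have $W_M=\min\{M^2t_{2M}/4,\,1/\log M\}$, and the first entries have an infinite sum. If they are eventually nondecreasing, then eventually $W_M=1/\log M$, which is not summable over dyadic $M$. Otherwise $W_M$ is eventually nonincreasing. Summability would then force $W_M\log M\to0$, so $W_M$ would eventually equal the first entry, a contradiction.

For $N'>N$, the conditional probability of $\|S_{N'}\|\le r$ given the first $N$ samples is at most $Cr^\ell(N'-N)^{-\ell/2}$. The choices of $b_M$ and $L_M$ ensure that $\sum_{i=1}^Mr_M^\ell(iL_M)^{-\ell/2}\le C$. It follows that

$$\mathbb EX_M^2\le CW_M,\qquad\mathbb E[X_MX_{M'}]\le CW_MW_{M'}\quad(M'\ge4M).$$

Restrict $M$ to the even or to the odd powers of two, so that $\sum W_M$ still diverges. The partial sums $Y$ of $X_M$ then satisfy $\mathbb EY\to\infty$ and $\mathbb EY^2\le C(\mathbb EY+(\mathbb EY)^2)$. By the Paley–Zygmund inequality, (22) holds infinitely often with positive probability. By the Hewitt–Savage law, this probability is one.

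(iii) Suppose that the series in (20) converges for $c=c_0$. Its terms with $M\le N<2M$ add up to at least $\frac12\exp(-2c_0Mt_M)$, so these quantities are summable over dyadic $M$. By the Gaussian maximal inequality, the probability that (22) fails for some $N\in[M/2,M]$ is at most

$$\operatorname{Prob}\Big\{\max_{N\le M}\|S_N\|_\infty\ge M\sqrt{t_M/8}\Big\}\le2m\exp\Big(-\frac{Mt_M}{16\varsigma^2}\Big).$$

This is summable when $\varsigma^2\le1/(32c_0)$. Then almost surely (22) holds for all large $N$. ∎

Part (i) shows that the number two in Theorem 13 is optimal. Part (ii) shows that $\kappa>1$ cannot be relaxed to $\kappa=1$. Table 1 evaluates Theorems 14–16 for common schedules.

**Table 1.** Largest possible biactive index for local minimizers of (3), over all problems satisfying Assumption 2 and all points satisfying MPCC-MFCQ and (4).

| $t_N$ for large $N$ | Accumulation points | Limits |
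|---|---|---|
| $N^{-\kappa}$, $\kappa>3$ | $0$ | $0$ |
| $N^{-\kappa}$, $2<\kappa\le3$ | $1$ | $0$ |
| $N^{-\kappa}$, $1<\kappa\le2$ | $2$ | $0$ |
| $N^{-1}(\log N)^{-b}$, $b>0$ | $2+\lfloor2/b\rfloor$ | $0$ |
| $c/N$ | $m$ | $0$ |
| at least $c\log\log N/N$ | $m$ | $m$ |

*Remark 17.* The bound two depends on reusing the sample. Suppose that Assumption 2 holds and that a new independent sample is drawn for each $N$. The sample means still tend to zero almost surely, by the fourth moment bound. Lemma 11(a) then gives the conclusion of Theorem 14 whenever $\sum_N(Nt_N)^{\ell/2}<\infty$. If this series diverges, the second Borel–Cantelli lemma shows that (22) holds infinitely often in the Gaussian example with $m=\ell$. For $t_N=N^{-\kappa}$ with $\kappa>1$, the largest biactive index at accumulation points is then $\lfloor2/(\kappa-1)\rfloor$, which is unbounded as $\kappa\downarrow1$.

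## 7. Conclusion

For smooth data with third moments, under MPCC-MFCQ and nondegenerate noise, the sampled regularization scheme has a stronger guarantee than the same scheme with exact data. Any schedule of order $N^{-\kappa}$ with $\kappa>1$ leaves biactive index at most two at accumulation points of local minimizers. Under Assumption 2, the series (18) determine the worst case for accumulation points, and (20) is the exact condition for limits to be M-stationary.

The necessity of the test $\Sigma_2$ was proved only when $N^2t_N$ is eventually monotone. The results do not assert B-stationarity, since an M-stationary point may still have a feasible descent direction.
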